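\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{indentfirst}

\newtheorem{ozn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\textbf{Minimax Estimation under Moment Constraints:\\ Gaussian Periodically Correlated Processes\\ Are Least Favorable up to a Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\Large Abstract}\hspace{4pt}
A linear functional with summable coefficients of a strictly stationary sequence is to be estimated from the past. Only a bound on the $r$-th moment is known, the error is measured in $L_p$ with $1<p\le r<\infty$, and all Borel estimates are allowed. The setting includes noisy observations, and processes with periodic law whose moment is bounded on average over a period. We prove that this game has a value and that estimates with finite memory approach it. Up to factors depending only on $p$ and $r$, the value is a square function norm of a family of Hankel-type operators, and Gaussian periodically correlated sequences with random phase are least favorable. For $p=r=2$ the factors equal one and Grenander's eigenvalue formula is recovered. In scalar extrapolation, linear estimates are minimax up to a constant for all functionals if and only if $p\le2\le r$. The same condition decides whether canonical moving averages with independent identically distributed innovations are least favorable up to a constant. When it fails, the worst ratio of the linear to the unrestricted minimax error over functionals with $k$ terms has exact order $k^{\min(1/p,\,1-1/r)}$.

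\medskip
\noindent\textbf{\Large Keywords}\hspace{4pt} Minimax estimation, nonlinear prediction, moment constraint, least favorable process, periodically correlated process, Hankel operator.

\section{Introduction}

The theory of Kolmogorov [1] and Wiener [2] gives the best linear forecast of a stationary process with a given spectrum. Grenander [3] asked what can be guaranteed when only the variance is known, and solved this question as a game against nature. The value is the squared norm of a Hankel operator, in the language of Nehari [4]. The forecaster plays a linear filter and nature plays a moving average. The robust theory that grew from this answer is surveyed by Kassam and Poor [5] and Moklyachuk [6]. Periodically correlated (PC) sequences were introduced by Gladyshev [7]. Dubovets'ka and Moklyachuk [8] carried Grenander's solution over to PC processes, where the Hankel operator becomes a block operator.

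These solutions rest on Hilbert space geometry. They do not cover processes whose variance may be infinite, or losses that grow faster than the square. Linear prediction of a known process in $L_p$ was developed by Cambanis, Hardin and Weron [9] and by Miamee and Pourahmadi [10]. Kanter [11] bounded the gain from nonlinear prediction for moving averages. Universal nonlinear predictors, such as that of Morvai and Weiss [12], learn the conditional expectation from a long record, but do not tell how large its error can be. In control theory, nonlinear strategies bring no advantage for the $\ell_2$ gain (Khargonekar and Poolla [13]) and can bring one for the $\ell_\infty$ gain (Stoorvogel [14]).

We study Grenander's game with a bound on the $r$-th moment, an $L_p$ error, $1<p\le r<\infty$, and no restriction on the form of the estimate. Theorems 1 and 2 determine its value for every functional with summable coefficients, within factors that depend only on $p$ and $r$ and tend to one as $(p,r)\to(2,2)$. Within these factors nature can use a Gaussian PC sequence started at a random phase. Thus periodic correlation, which is an assumption in [8], arises by itself in a stationary problem. Theorems 3--5 concern scalar extrapolation. They show that each half of the classical solution, the linear filter and the canonical moving average, remains optimal up to a constant exactly when $p\le2\le r$. Outside this range the period of nature's Gaussian sequence must in general be comparable with the length of the functional.

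Several ideas are borrowed. The main tool is Burkholder's inequality [15], used as in the theory of martingale transforms by $R$-bounded families of operators (Girardi and Weis [16]). Passing from martingale inequalities to strategies for individual sequences is familiar from Beiglb\"ock and Nutz [17] and from Foster, Rakhlin and Sridharan [18]. The explicit estimate in Section 4 is a convex variant of Lepskii's method [19]. The lower bound for linear estimates uses the asymmetry of orthogonality in $L_p$, whose role in prediction is discussed in [9].

\section{Stationary sequences, periodic blocks and Hankel operators}

Throughout, $1<p\le r<\infty$, all variables are real, and stationary means strictly stationary. We write $p'=p/(p-1)$ and $\beta_p=\max(p,p')-1$. By $\gamma_p$ we denote the $L_p$ norm of a standard normal variable.

Let $(U,\mu)$ be a $\sigma$-finite measure space such that $X=L_r(U)$ is separable. Let $\mathbf Y_r$ be the class of stationary $X$-valued sequences $\zeta=(\zeta_j)_{j\in\mathbb Z}$ with $E\|\zeta_0\|^r\le1$. Replacing the bound $1$ by $P$ multiplies all minimax errors by $P^{1/r}$. The quantity to be estimated is
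\[
A\zeta=\sum_{j\in\mathbb Z}\langle a_j,\zeta_j\rangle,\qquad a_j\in L_{r'}(U),\qquad \|a\|_1=\sum_j\|a_j\|_{r'}<\infty .
\]
A closed subspace $K\subset X$ describes what cannot be observed. Let $\kappa:X\to X/K$ be the quotient map, and let $\Lambda$ be the set of all Borel functions $\hat A$ of the observations $(\kappa\zeta_j)_{j<0}$. Put
\[
\Delta_p(\zeta,\hat A)=\bigl(E|A\zeta-\hat A\zeta|^p\bigr)^{1/p},\qquad
\delta_p(\zeta)=\inf_{\hat A\in\Lambda}\Delta_p(\zeta,\hat A),
\]
\[
V_{p,r}=\inf_{\hat A\in\Lambda}\ \sup_{\zeta\in\mathbf Y_r}\Delta_p(\zeta,\hat A),\qquad
\underline V_{p,r}=\sup_{\zeta\in\mathbf Y_r}\delta_p(\zeta).
\]
Clearly $\underline V_{p,r}\le V_{p,r}\le\|a\|_1$. The following problems are special cases.

\begin{itemize}
\item \emph{Scalar extrapolation.} $U$ is one point of mass one, $K=\{0\}$, and $a_j=0$ for $j<0$.
\item \emph{Processes with periodic law.} $U=[0,T)$, $K=\{0\}$, $\zeta_j(u)=\zeta(u+jT)$ and $a_j(u)=a(u+jT)$. Then $A\zeta=\int a(t)\zeta(t)\,dt$, and the constraint is $\int_0^TE|\zeta(t)|^r dt\le1$. For $r=2$ this is the integrated form of the constraint, which is the one used in the proofs of [8]. We impose no continuity in $t$.
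\item \emph{Filtering.} $U$ has two points, the two coordinates are signal and noise, and $K=\{(v,-v)\}$, so that their sum is observed. The noise may depend on the signal in any way.
\end{itemize}

\begin{ozn}
A centered Gaussian sequence $\eta$ is PC with period $n$ if its law is invariant under the shift by $n$. We denote by $\mathbf G_n$ the set of all $\zeta\in\mathbf Y_r$ of the form $\zeta_j=\eta_{j+\tau}$, where $\eta$ is such a sequence and the phase $\tau$ is independent of $\eta$ and uniform on $\{0,\dots,n-1\}$.
\end{ozn}

A \emph{block} of length $n$ is an element $x=(x_0,\dots,x_{n-1})$ of $X^n$, extended by zero to $\mathbb Z$. For a block or a sequence $x$ put
\[
(Ax)(t)=\sum_j\langle a_j,x_{t+j}\rangle,\qquad (H_sx)(t)=\mathbf 1_{\{t\le s\}}(Ax)(t).
\]

\begin{ozn}
An admissible family of length $n$ is a finite list $\mathcal G=(s_m,g_m)_m$ of integers $0\le s_m\le n$ and blocks $g_m\in X^n$ such that $g_m(j)\in K$ for all $j<s_m$. Put
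\[
S_r(\mathcal G)=\Bigl\{\frac1n\sum_{j=0}^{n-1}\int_U\Bigl(\sum_m|g_m(j,u)|^2\Bigr)^{r/2}d\mu(u)\Bigr\}^{1/r},
\]
\[
R_p(\mathcal G)=\Bigl\{\frac1n\sum_{t=0}^{n-1}\Bigl(\sum_m|(H_{s_m}g_m)(t)|^2\Bigr)^{p/2}\Bigr\}^{1/p}.
\]
Let $\nu^{(n)}_{p,r}$ be the least constant such that $R_p(\mathcal G)\le\nu^{(n)}_{p,r}S_r(\mathcal G)$ for all admissible families of length $n$, and let $\nu_{p,r}=\sup_n\nu^{(n)}_{p,r}$.
\end{ozn}

One can think of $g_m$ as a pulse that is invisible before time $s_m$. The number $\nu_{p,r}$ is a seminorm of $a$, and
\begin{equation}\label{triv}
\nu_{p,r}\le\|a\|_1 .
\end{equation}
Indeed, with $G=(\sum_m|g_m|^2)^{1/2}$, the inequalities of Minkowski and H\"older give
\[
\Bigl(\sum_m|(Ag_m)(t)|^2\Bigr)^{1/2}\le\sum_j\|a_j\|_{r'}\|G(t+j)\|_r ,
\]
and it remains to use Young's convolution inequality and $R_p\le R_r$.

Suppose that $K=\{0\}$ and $a_j=0$ for $j<0$. On admissible blocks we then have
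\[
(H_sg)(s-i)=\sum_{j\ge0}\langle a_{i+j},g(s+j)\rangle,\qquad i\ge0 .
\]
So the $H_s$ are translates of finite sections of the block Hankel operator $H=(a_{i+j})_{i,j\ge0}$. For $p=r=2$ the sums over $m$ separate, and $\nu_{2,2}$ is the norm $\nu$ of $H:\ell_2(X)\to\ell_2$. The number $\nu^2$ is the largest eigenvalue of $H^*H$, which is the operator $Q$ of [8].

Every random block $x$ of length $n$ generates a stationary sequence. Take independent copies $x^{(i)}$, $i\in\mathbb Z$, put $\eta_{in+j}=x^{(i)}_j$ for $0\le j<n$, and set $\zeta_j=\eta_{j+\tau}$ with an independent uniform phase $\tau$. Then $E\|\zeta_0\|^r=n^{-1}\sum_jE\|x_j\|^r$. Define
\[
b_t(x)=\inf_\phi E\bigl|(Ax)(t)-\phi(\kappa x_0,\dots,\kappa x_{t-1})\bigr|^p,\qquad 0\le t<n,
\]
where $\phi$ runs over Borel functions (constants if $t=0$).

\begin{lem}\label{block}
If $\sum_jE\|x_j\|^r<\infty$, the sequence generated by $x$ satisfies $\delta_p(\zeta)^p\ge n^{-1}\sum_{t=0}^{n-1}b_t(x)$.
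\end{lem}

\begin{proof}
Condition on $\tau=t$ and on all $x^{(i)}$ with $i\ne0$. Then $A\zeta$ equals $(Ax^{(0)})(t)$ plus a constant, and every estimate becomes a Borel function of $\kappa x^{(0)}_0,\dots,\kappa x^{(0)}_{t-1}$. So the conditional $p$-th moment of its error is at least $b_t(x)$.
\end{proof}

We shall use Burkholder's inequality [15]. If $1<q<\infty$ and $f=\sum_sd_s$ is a finite sum of real martingale differences, the first of which need not be centered, then
\begin{equation}\label{burk}
\beta_q^{-1}\Bigl\|\Bigl(\sum_sd_s^2\Bigr)^{1/2}\Bigr\|_q\le\|f\|_q\le\beta_q\Bigl\|\Bigl(\sum_sd_s^2\Bigr)^{1/2}\Bigr\|_q .
\end{equation}

\section{Minimax error of nonlinear estimation}

We first treat functionals of finite length. Put $c_{p,r}=\gamma_p/(\gamma_r\beta_p\beta_r)$, and note that $c_{2,2}=1$.

\begin{thm}\label{finite}
Let $1<p\le r<\infty$, and let $a_j=0$ for $|j|>N$. Then $V_{p,r}=\underline V_{p,r}$ and
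\begin{equation}\label{main}
\frac{\gamma_p}{\gamma_r}\,\nu_{p,r}\le V_{p,r}\le\beta_p\beta_r\,\nu_{p,r}.
\end{equation}
For every $n>2N$ and $\epsilon>0$ there is an estimate $\hat A$ that uses only the last $n$ observations and satisfies
\begin{equation}\label{memory}
\sup_{\zeta\in\mathbf Y_r}\Delta_p(\zeta,\hat A)\le(1-2N/n)^{-1/p}\,(V_{p,r}+\epsilon).
\end{equation}
For every $n>2N$, Gaussian PC sequences with period $n$ and random phase are least favorable up to a constant:
\begin{equation}\label{gauss}
\sup_{\zeta\in\mathbf G_n}\delta_p(\zeta)\ge(1-2N/n)^{1/p}\,c_{p,r}V_{p,r}.
\end{equation}
\end{thm}

\begin{proof}
Fix $n>2N$. Let $w_n^p$ be the supremum of $n^{-1}\sum_tb_t(x)$ over all random blocks $x$ of length $n$ that take finitely many values and satisfy $n^{-1}\sum_jE\|x_j\|^r\le1$.

\emph{Upper bound.} We show first that
\begin{equation}\label{wnu}
w_n\le\beta_p\beta_r\,\nu^{(n)}_{p,r}.
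\end{equation}
Take such a block $x$. For $0\le s<n$ let $E_s$ be the conditional expectation given $\kappa x_0,\dots,\kappa x_s$. Put $E_nx=x$ and $E_{-1}x=0$. The blocks
\[
d_s=E_sx-E_{s-1}x,\qquad 0\le s\le n,
\]
are martingale differences with sum $x$. If $0\le j<s$, then $\kappa(E_sx_j)=\kappa x_j=\kappa(E_{s-1}x_j)$, so that $d_s(j)\in K$. Hence every realization of the list $\mathcal G=(s,d_s)_{s=0}^n$ is an admissible family. Moreover,
\[
(Ax)(t)-(AE_{t-1}x)(t)=\sum_{s\ge t}(Ad_s)(t)=\sum_s(H_sd_s)(t),
\]
and $(AE_{t-1}x)(t)$ is a function of $\kappa x_0,\dots,\kappa x_{t-1}$. The right half of \eqref{burk} for each $t$, Definition 2 and Jensen's inequality give
\[
\frac1n\sum_tb_t(x)\le\beta_p^p\,E\,R_p(\mathcal G)^p\le\bigl(\beta_p\nu^{(n)}_{p,r}\bigr)^p\bigl(E\,S_r(\mathcal G)^r\bigr)^{p/r}.
\]
The left half of \eqref{burk}, applied for each $j$ and almost every $u$, gives
\[
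E\,S_r(\mathcal G)^r\le\beta_r^r\,n^{-1}\sum_jE\|x_j\|^r\le\beta_r^r .
\]
This proves \eqref{wnu}.

We now construct one estimate that works for all sequences. For $v\in X$ put
\[
\psi(v)=1-\frac pr+\frac pr\|v\|^r .
\]
Since $y^{p/r}\le1-p/r+(p/r)y$ for $y\ge0$, we have $\|v\|^p\le\psi(v)$. By homogeneity and the same inequality, every random block with finitely many values satisfies
\begin{equation}\label{bayes}
\sum_tb_t(x)\le n\,w_n^p\Bigl(\frac1n\sum_jE\|x_j\|^r\Bigr)^{p/r}\le w_n^p\,E\sum_{j=0}^{n-1}\psi(x_j).
\end{equation}

Let $D$ be a countable dense subset of $X/K$ containing $0$. We claim that there are functions $\phi_t:D^t\to\mathbb R$, $0\le t<n$, such that
\begin{equation}\label{path}
\sum_{t=0}^{n-1}\bigl|(Ax)(t)-\phi_t(\kappa x_0,\dots,\kappa x_{t-1})\bigr|^p\le w_n^p\sum_{j=0}^{n-1}\psi(x_j)
\end{equation}
for every nonrandom block $x$ with all $\kappa x_j\in D$.

Consider first a finite set $F$ of such blocks. Only finitely many values of the $\phi_t$ matter. We may confine them to a compact interval containing all the numbers $(Ax)(t)$, $x\in F$. Average the left side minus the right side of \eqref{path} with respect to a probability distribution on $F$. The result is continuous, convex in $\phi$ and linear in the distribution. By \eqref{bayes}, its minimum over $\phi$ is nonpositive for each distribution. The minimax theorem for a convex-concave function on a product of compact convex sets [20] yields one $\phi$ for which \eqref{path} holds on all of $F$.

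Now choose a countable dense subset in each of the countably many fibers $\{x:\kappa x_j=y_j\text{ for all }j\}$, $y\in D^n$. Let $F$ increase to the union of these subsets. Each value $\phi_t(y_0,\dots,y_{t-1})$ is eventually bounded by one fixed instance of \eqref{path}. A diagonal argument therefore gives a pointwise limit that satisfies \eqref{path} on the union. Both sides of \eqref{path} are continuous in $x$ on each fiber, and the claim follows.

Let $\epsilon_1>0$. Put $\pi(0)=0$, and for $y\ne0$ let $\pi(y)$ be the first element of $D$, in a fixed enumeration, within distance $\epsilon_1\|y\|/2$ of $y$. The map $\pi$ is Borel. For an arbitrary block $x$ there is a block $x'$ with $\kappa x_j'=\pi(\kappa x_j)$ and $\|x_j'-x_j\|\le\epsilon_1\|x_j\|$. Then $\psi(x_j')\le(1+\epsilon_1)^r\psi(x_j)$, and Young's inequality gives
\[
\sum_t|(Ax)(t)-(Ax')(t)|^p\le(\epsilon_1\|a\|_1)^p\sum_{j=0}^{n-1}\psi(x_j).
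\]
Apply \eqref{path} to $x'$ and take $\epsilon_1$ small. By Minkowski's inequality, the Borel functions $\tilde\phi_t(y_0,\dots,y_{t-1})=\phi_t(\pi(y_0),\dots,\pi(y_{t-1}))$ satisfy
\begin{equation}\label{path2}
\sum_{t=0}^{n-1}\bigl|(Ax)(t)-\tilde\phi_t(\kappa x_0,\dots,\kappa x_{t-1})\bigr|^p\le(w_n+\epsilon)^p\sum_{j=0}^{n-1}\psi(x_j)
\quad\text{for all }x\in X^n .
\end{equation}

Define
\begin{equation}\label{est}
\hat A\zeta=\frac1{n-2N}\sum_{t=N}^{n-N-1}\tilde\phi_t(\kappa\zeta_{-t},\dots,\kappa\zeta_{-1}).
\end{equation}
Let $\zeta\in\mathbf Y_r$ and put $x=(\zeta_0,\dots,\zeta_{n-1})$. For $N\le t<n-N$ we have $(Ax)(t)=\sum_j\langle a_j,\zeta_{t+j}\rangle$. By stationarity, the expectation of the $t$-th term in \eqref{path2} is the $p$-th moment of the error of the $t$-th estimate in \eqref{est}. Since $E\psi(\zeta_j)\le1$, convexity gives
\begin{equation}\label{up}
\Delta_p(\zeta,\hat A)^p\le\frac n{n-2N}\,(w_n+\epsilon)^p .
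\end{equation}

\emph{Lower bound.} Lemma \ref{block} gives $w_n\le\underline V_{p,r}$. Together with \eqref{up}, this shows that
\begin{equation}\label{chain}
(1-2N/n)^{1/p}\,V_{p,r}\le w_n\le\underline V_{p,r}\le V_{p,r}.
\end{equation}
Letting $n\to\infty$ we get $V_{p,r}=\underline V_{p,r}=\lim w_n$. Now \eqref{up} gives \eqref{memory}, and \eqref{wnu} gives the right half of \eqref{main}.

Next let $\mathcal G=(s_m,g_m)$ be an admissible family of any length $n\ge1$, normalized so that $S_r(\mathcal G)=1/\gamma_r$. Take independent standard normal variables $\varepsilon_m$ and put $x=\sum_m\varepsilon_mg_m$. Then $n^{-1}\sum_jE\|x_j\|^r=1$, so the sequence $\zeta$ generated by $x$ lies in $\mathbf G_n$. The observations $\kappa x_0,\dots,\kappa x_{t-1}$ depend only on the $\varepsilon_m$ with $s_m<t$. Given these variables, $(Ax)(t)$ is normal with variance $\sum_m|(H_{s_m}g_m)(t)|^2$. The best constant approximation in $L_p$ to a normal variable is its mean. Lemma \ref{block} therefore gives $\delta_p(\zeta)\ge\gamma_pR_p(\mathcal G)$, and hence
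\begin{equation}\label{low}
\sup_{\zeta\in\mathbf G_n}\delta_p(\zeta)\ge\frac{\gamma_p}{\gamma_r}\,\nu^{(n)}_{p,r}.
\end{equation}
This proves the left half of \eqref{main}. Combining \eqref{low}, \eqref{wnu} and \eqref{chain} proves \eqref{gauss}.
\end{proof}

\begin{thm}\label{infinite}
Let $1<p\le r<\infty$ and $\|a\|_1<\infty$. Then $V_{p,r}=\underline V_{p,r}$, the inequalities \eqref{main} hold, and the infimum defining $V_{p,r}$ may be restricted to estimates with finite memory. Moreover,
\[
\sup_n\ \sup_{\zeta\in\mathbf G_n}\delta_p(\zeta)\ge c_{p,r}V_{p,r}.
\]
In particular, $V_{2,2}=\nu_{2,2}$.
\end{thm}

\begin{proof}
Replace $a_j$ by zero for $|j|>N$. For $\zeta\in\mathbf Y_r$ this changes every $\Delta_p(\zeta,\hat A)$ by at most $\sum_{|j|>N}\|a_j\|_{r'}$. By \eqref{triv}, it changes $\nu_{p,r}$ by at most the same amount. Apply Theorem \ref{finite} to the truncated functional, let $n\to\infty$ and $\epsilon\to0$, and then let $N\to\infty$.
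\end{proof}

For extrapolation with $U=[0,T)$, $p=r=2$ and $E\|\zeta_0\|^2\le P$, the minimax mean square error is thus $P\nu^2$, the value found in [8]. When $p=r$, the value also has a meaning for individual sequences.

\begin{cor}
Let $a$ have finitely many nonzero terms. Then $V_{p,p}$ is the infimum of the constants $\lambda$ for which there are functions $\Phi_t$, linear or not, such that
\[
\sum_{t\in\mathbb Z}\bigl|(Ax)(t)-\Phi_t\bigl((\kappa x_j)_{j<t}\bigr)\bigr|^p\le\lambda^p\sum_j\|x_j\|^p\qquad\text{for all }x\in\ell_p(\mathbb Z;X).
\]
\end{cor}

\begin{proof}
Here $\psi(v)=\|v\|^p$. Apply \eqref{path2} to all windows of $n$ consecutive terms of $x$, keep the terms with $N\le t<n-N$, and sum over the windows. By convexity, the translates of \eqref{est} satisfy the inequality with $\lambda=(1-2N/n)^{-1/p}(w_n+\epsilon)$. Conversely, if $\lambda$ is feasible, applying the inequality to blocks gives $w_n\le\lambda$ for all $n$. It remains to recall that $w_n\to V_{p,p}$.
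\end{proof}

\section{Linear estimates and moving averages in scalar extrapolation}

In this section the problem is scalar extrapolation, and $a\ne0$ has finitely many nonzero terms. The letters $c,C$ denote positive constants that depend only on $p$ and $r$. As before, $\nu$ is the norm of $H$ on $\ell_2$.

Let $L_{p,r}$ be the minimax error when only finite linear combinations of the $\zeta_j$, $j<0$, are allowed as estimates. A \emph{canonical moving average} is a sequence $\zeta_j=\sum_{i\ge0}g_i\varepsilon_{j-i}$, convergent in $L_r$, where the $\varepsilon_s\in L_r$ are independent, identically distributed and centered, and $\varepsilon_s$ is a measurable function of $(\zeta_j)_{j\le s}$. The law of $\varepsilon_0$ is otherwise arbitrary. Let $M_{p,r}$ be the supremum of $\delta_p$ over the canonical moving averages in $\mathbf Y_r$. Thus
\[
M_{p,r}\le V_{p,r}\le L_{p,r}\le\|a\|_1 .
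\]

Nehari's theorem [4] says that $\nu$ is the least supremum norm of a function on the circle whose Fourier coefficients of index $j\ge0$ are the $a_j$. Take real parts of the coefficients, pass to Fej\'er means, and restore the finitely many nonzero $a_j$. This gives, for each $\epsilon>0$, a finite linear estimate $B$ such that
\begin{equation}\label{nehari}
\|A\xi-B\xi\|_2\le(\nu+\epsilon)\|\xi_0\|_2
\end{equation}
for every square integrable stationary sequence $\xi$, centered or not. The next statement is a direct consequence of the classical theory and is included for comparison.

\begin{thm}\label{classical}
If $p\le2\le r$, then $(\gamma_p/\gamma_r)\,\nu\le M_{p,r}\le V_{p,r}\le L_{p,r}\le\nu$.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{nehari}. For the lower bound, let $g$ be a finitely supported unit vector in $\ell_2$, and put $\zeta_j=\gamma_r^{-1}\sum_ig_i\varepsilon_{j-i}$ with independent standard normal $\varepsilon_s$. Given $(\varepsilon_s)_{s<0}$, the variable $A\zeta$ is normal with standard deviation $\|Hg\|_2/\gamma_r$. So $\delta_p(\zeta)\ge(\gamma_p/\gamma_r)\|Hg\|_2$. The Wold representation of this Gaussian sequence is a canonical moving average.
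\end{proof}

The remaining case is that $p>2$ or $r<2$. Put
\[
\alpha=\min(1/p,\,1/r').
\]
Then $\alpha=1/p$ if $p>2$, and $\alpha=1/r'$ if $r<2$. In both cases $\alpha<1/2$. The two cases are dual to each other.

\begin{lem}\label{dual}
For all $1<p\le r<\infty$ we have $\nu_{p,r}=\nu_{r',p'}$. If $a$ has at most $k$ nonzero terms, then $V_{p,r}\ge c\,k^{-\alpha}\|a\|_1$.
\end{lem}

\begin{proof}
Fix $n$ and the numbers $s_m$. We may assume $s_m<n$, since otherwise $g_m=0$. Regard $A$ as an $n\times n$ Toeplitz matrix, and let $P_{\le s}$ and $P_{\ge s}$ be the coordinate projections. The supremum of $R_p/S_r$ is the norm of $\bigoplus_mP_{\le s_m}AP_{\ge s_m}$ from $L_r(\ell_2)$ to $L_p(\ell_2)$, over the uniform measure on $\{0,\dots,n-1\}$. The reflection $t\mapsto n-1-t$ turns the adjoint of $P_{\le s}AP_{\ge s}$ into $P_{\le n-1-s}AP_{\ge n-1-s}$. This proves the first assertion.

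Let $a$ be supported in $[0,N]$ and put $n=2(N+1)$. For $0\le s\le N$ define $g_s(s+j)=\operatorname{sgn}a_j$. Form a random admissible family $\mathcal G$ by including each pair $(s,g_s)$ independently with probability $1/k$. Since $(H_sg_s)(s)=\|a\|_1$, we have $E\,R_p(\mathcal G)^p\ge\|a\|_1^p/(2k)$.

For each $j$, the sum $Z_j$ of $g_s(j)^2$ over the included pairs is a sum of at most $k$ independent indicators with mean $1/k$. So $Ee^{Z_j}\le e^{e-1}$, and $E\,S_r(\mathcal G)^r\le C$. From $E\,R_p^p\le\nu_{p,r}^p(E\,S_r^r)^{p/r}$ we get $\nu_{p,r}\ge c\,k^{-1/p}\|a\|_1$. By the first assertion, also $\nu_{p,r}\ge c\,k^{-1/r'}\|a\|_1$. Now apply \eqref{main}.
\end{proof}

The estimate of Theorem \ref{finite} comes from a minimax theorem. The following one is explicit. It applies the classical filter to truncated data and then reconciles all truncation levels. Fix $B$ satisfying \eqref{nehari} with $\epsilon=\nu$. For $\lambda>0$ define
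\[
\begin{array}{llll}
q=r,&\zeta_j^\lambda=\zeta_j\mathbf 1_{\{|\zeta_j|\le\lambda\}},&h=\nu^2/\|a\|_1&\text{if }r<2,\\[3pt]
q=p,&\zeta_j^\lambda=\zeta_j\mathbf 1_{\{|\zeta_j|>\lambda\}},&h=2\|a\|_1&\text{if }p>2,
\end{array}
\]
and put
\[
\Psi(z)=\int_0^\infty\bigl(|z-B\zeta^\lambda|-h\lambda\bigr)_+\lambda^{q-2}\,d\lambda,\qquad z\in\mathbb R .
\]

\begin{prop}\label{explicit}
Let $p>2$ or $r<2$, and let $\hat A\zeta$ be the smallest minimizer of $\Psi$. Then
\[
\sup_{\zeta\in\mathbf Y_r}\Delta_p(\zeta,\hat A)\le C\,\nu^{2\alpha}\|a\|_1^{1-2\alpha}.
\]
\end{prop}

\begin{proof}
The function $\Psi$ is finite and convex, and it depends on finitely many past observations. By the triangle inequality,
\[
\Psi(z)+\Psi(z')\ge\int_0^\infty\bigl(|z-z'|-2h\lambda\bigr)_+\lambda^{q-2}d\lambda=\frac{|z-z'|^q}{q(q-1)(2h)^{q-1}} .
\]
Thus $\Psi$ is coercive, and its smallest minimizer exists and is a Borel function of the observations. Taking $z=A\zeta$ and $z'=\hat A\zeta$, we obtain
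\[
|A\zeta-\hat A\zeta|^q\le C\,h^{q-1}\Psi(A\zeta).
\]
To bound $E\Psi(A\zeta)$, write $A\zeta-B\zeta^\lambda=A(\zeta-\zeta^\lambda)+(A-B)\zeta^\lambda$. We use \eqref{nehari} for $\zeta^\lambda$, the inequality $(y-b)_+\le y^2/(4b)$ for $b>0$, and $E|\zeta_0|^q\le1$.

If $q<2$, then
\[
E\Psi(A\zeta)\le\int_0^\infty\Bigl(\|a\|_1E|\zeta_0|\mathbf 1_{\{|\zeta_0|>\lambda\}}+\frac{\nu^2}{h\lambda}E\zeta_0^2\mathbf 1_{\{|\zeta_0|\le\lambda\}}\Bigr)\lambda^{q-2}d\lambda
\le\frac{\|a\|_1}{q-1}+\frac{\|a\|_1}{2-q}.
\]
If $q>2$, then $|A(\zeta-\zeta^\lambda)|\le\lambda\|a\|_1=h\lambda/2$, and so
\[
E\Psi(A\zeta)\le\int_0^\infty\frac{\nu^2}{\lambda\|a\|_1}E\zeta_0^2\mathbf 1_{\{|\zeta_0|>\lambda\}}\lambda^{q-2}d\lambda\le\frac{\nu^2}{(q-2)\|a\|_1}.
\]
Hence $E|A\zeta-\hat A\zeta|^q$ is at most $C\nu^{2q-2}\|a\|_1^{2-q}$ in the first case and $C\nu^2\|a\|_1^{q-2}$ in the second. Since $p\le q$, the assertion follows.
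\end{proof}

\begin{thm}\label{linear}
Let $p>2$ or $r<2$. Over all functionals with at most $k$ nonzero terms,
\[
c\,k^{\alpha}\le\sup_a\frac{L_{p,r}}{V_{p,r}}\le C\,k^{\alpha}.
\]
For $A\zeta=\zeta_1+\zeta_2+\zeta_4+\dots+\zeta_{2^{k-1}}$ we have $c\,k^{1-\alpha}\le V_{p,r}\le C\,k^{1-\alpha}$, while there is a single sequence $\zeta\in\mathbf Y_r$ on which every linear estimate has error at least $c\,k$.
\end{thm}

\begin{proof}
\emph{Upper bound.} The upper bound on the ratio follows from $L_{p,r}\le\|a\|_1$ and Lemma \ref{dual}.

\emph{Lower bound.} It suffices to prove the assertions about the displayed functional. Its Hankel matrix has a one in position $(i,j)$ when $i+j\in\{1,2,\dots,2^{k-1}\}$, and zeros elsewhere. Below the diagonal, $i\le i+j<2i$. So this part of the matrix has at most one nonzero entry in each row and at most $k$ in each column, and its norm is at most $\sqrt k$. The same bound holds above the diagonal. Hence $\nu\le2\sqrt k+1$. Proposition \ref{explicit} and Lemma \ref{dual} now give both bounds on $V_{p,r}$.

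It remains to construct the sequence. Put $\rho=p'$ if $p>2$, and $\rho=r$ if $r<2$. Fix $\sigma$ with $\rho<\sigma<2$. On a space of two equally likely points, let $f_0$ and $f_1$ be unit vectors of $L_\sigma$ proportional to $(1,2)$ and $(2^{\sigma-1},-1)$. Put $f_i^*=|f_i|^{\sigma-1}\operatorname{sgn}f_i$. These are unit vectors of $L_{\sigma'}$, and
\[
Ef_0f_0^*=Ef_1f_1^*=1,\qquad Ef_1f_0^*=0 .
\]
The number $c_0=Ef_0f_1^*$ is a nonzero multiple of $2^{(\sigma-1)^2}-2\ne0$. Choose the sign of $f_1$ so that $c_0>0$.

Let $n=2^k$. For $0\le i<n$ with binary digits $i_0,\dots,i_{k-1}$, define on the product of $k$ such spaces
\[
F_i(z)=\prod_lf_{i_l}(z_l),\qquad F_i^*(z)=\prod_lf_{i_l}^*(z_l),\qquad
\Gamma(i,j)=EF_iF_j^*=\prod_lEf_{i_l}f_{j_l}^* .
\]
The $F_i$ and $F_i^*$ are unit vectors of $L_\sigma$ and $L_{\sigma'}$. The matrix $\Gamma$ has the following properties.
\begin{itemize}
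\item All its entries are nonnegative.
\item If $i>j$, then $\Gamma(i,j)=0$, because some digit has $i_l=1$ and $j_l=0$.
\item If $i_l=0$, then $\Gamma(i,i+2^l)=c_0$.
\item $\Gamma(n-1-j,n-1-i)=\Gamma(i,j)$.
\end{itemize}

We change the integrability of these functions by the standard embedding through stable variables [21]. Let $\theta$ and $\theta_z$, one for each point $z$ of the product space, be independent symmetric $\sigma$-stable variables with $E|\theta_z|=E|\theta|=1$. Put $Jf=n^{-1/\sigma}\sum_zf(z)\theta_z$. Then $Jf$ has the law of $\|f\|_\sigma\theta$. So $J$ is an isometry of $L_\sigma$ into $L_1$, and $\|JF_i\|_\rho=\|\theta\|_\rho<\infty$. By the Hahn--Banach theorem there are random variables $W_j$ with $|W_j|\le1$ and $E[W_j\,JF_i]=\Gamma(i,j)$ for all $i$.

Define two random blocks by
\[
\begin{array}{lll}
x_j=W_j,&y_t=JF_t/\|\theta\|_\rho&\text{if }p>2,\\[3pt]
x_j=JF_{n-1-j}/\|\theta\|_\rho,&y_t=W_{n-1-t}&\text{if }r<2 .
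\end{array}
\]
In both cases $\|x_j\|_r\le1$, $\|y_t\|_{p'}\le1$ and $Ey_tx_j=\Gamma(t,j)/\|\theta\|_\rho$. Multiplying both blocks by the same independent random sign preserves these properties and centers the blocks.

Let $(\zeta,\xi)$ be the stationary sequence generated by the block $(x,y)$. Then $\zeta\in\mathbf Y_r$ and $\|\xi_0\|_{p'}\le1$. Different copies of the block are independent and centered, so
\[
E\xi_0\zeta_j=\frac1{n\|\theta\|_\rho}\sum_{t:\ 0\le t,\,t+j<n}\Gamma(t,t+j).
\]
This vanishes for $j<0$, and it is at least $c_0/(2\|\theta\|_\rho)$ for $j=2^l$, $0\le l<k$. For any linear estimate $\hat A$, H\"older's inequality gives
\[
\Delta_p(\zeta,\hat A)\ge E\,\xi_0(A\zeta-\hat A\zeta)=E\,\xi_0A\zeta\ge\frac{c_0k}{2\|\theta\|_\rho}. \qedhere
\]
\end{proof}

Finally we turn to nature's side. A canonical moving average does not suffice, whatever the law of its innovations, and neither does a Gaussian sequence with a short period.

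\begin{thm}\label{nature}
Let $p>2$ or $r<2$, and let $k\ge2$.

\textup{(a)} There is a functional supported in $[0,k2^k)$ for which $M_{p,r}\le C$ and $V_{p,r}\ge c\,k^{1/2-\alpha}$.

\textup{(b)} For $N=2^k$ there is a functional supported in $[0,N)$ such that, for every $n\ge1$,
\[
\sup_{\zeta\in\mathbf G_n}\delta_p(\zeta)\le C\,(n/N)^{1/2-\alpha}\,V_{p,r}.
\]
\end{thm}

\begin{proof}
(a) Put $a_{km+l}=2^{-l}$ for $0\le l<k$ and $2^l\le m<2^{l+1}$. All other coefficients are zero.

\emph{Upper bound.} Divide $H$ into $k\times k$ blocks, indexed by $i,j\ge0$. The block $(i,j)$ has at most two nonzero antidiagonals, corresponding to $m=i+j$ and $m=i+j+1$. Their entries are at most $2/(m+1)$. So this block has norm at most $4/(i+j+1)$ on every $\ell_q$. By Hilbert's inequality [22], the matrix $(1/(i+j+1))$ has norm $\pi/\sin(\pi/q)$ on $\ell_q$, $1<q<\infty$. Hence $H$ is bounded on $\ell_2$ and on $\ell_r$, uniformly in $k$.

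We use Rosenthal's inequality in the form given by Johnson and Schechtman [23]. For finitely many independent centered variables $f_i$ on $\Omega$, the norm $\|\sum_if_i\|_r$ is comparable, with constants depending only on $r$, to the norm of the function $(i,\omega)\mapsto f_i(\omega)$ in a space $\mathcal Z$ over $\mathbb N\times\Omega$. Here $\mathcal Z=L_2\cap L_r$ if $r\ge2$, and $\mathcal Z=L_2+L_r$ if $r\le2$. The norm in $\mathcal Z$ depends only on the distribution of the function. By Fubini's theorem, $H$ acting on the index $i$ is bounded on $\mathcal Z$, uniformly in $k$.

Let $\zeta\in\mathbf Y_r$ be a canonical moving average. Let $\bar g$ be its coefficient sequence cut off at index $k2^k$, so that $Hg=H\bar g$. The part of $A\zeta$ that involves $(\varepsilon_s)_{s<0}$ is a function of the observations. Therefore
\[
\delta_p(\zeta)\le\Bigl\|\sum_{s\ge0}(H\bar g)_s\varepsilon_s\Bigr\|_r
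\le C\|H\bar g\otimes\varepsilon_0\|_{\mathcal Z}
\le C\|\bar g\otimes\varepsilon_0\|_{\mathcal Z}
\le C\Bigl\|\sum_i\bar g_i\varepsilon_{-i}\Bigr\|_r\le C\|\zeta_0\|_r\le C .
\]
The next to last step is the conditional Jensen inequality.

\emph{Lower bound.} By Lemma \ref{dual} and \eqref{main}, it is enough to bound $\nu_{p,r}$ from below when $p>2$. Put $n=k2^{k+1}$. For each $0\le l<k$ and each multiple $i$ of $2^l$ in $[0,2^k)$, take $s=k(i+2^l)$ and let $g$ be the indicator of
\[
\{km+l:\ i+2^l\le m<i+3\cdot2^l\}.
\]
These pairs form an admissible family of length $n$. Each point lies in at most two of the supports, so $S_r\le\sqrt2$. For $i\le t<i+2^l$ we have $kt\le s$ and
\[
(H_sg)(kt)=2^{-l}\sum_{m=2^l}^{2^{l+1}-1}g\bigl(k(t+m)+l\bigr)=1 .
\]
Thus each of the $2^k$ points $kt$, $0\le t<2^k$, receives a contribution $1$ from each of the $k$ values of $l$. Hence $R_p\ge\sqrt k\,(2k)^{-1/p}$, and $\nu_{p,r}\ge\frac12k^{1/2-1/p}$.

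(b) Let $a_0,\dots,a_{N-1}$ be the Rudin--Shapiro signs [24], for which $|\sum_ja_je^{ij\lambda}|\le\sqrt{2N}$ for all $\lambda$. Lemma \ref{dual} gives $V_{p,r}\ge c\,N^{1-\alpha}$.

Let $\zeta_j=\eta_{j+\tau}$ belong to $\mathbf G_n$. Let $u_t$ and $v_t$ be the standard deviations of $\eta_t$ and $(A\eta)(t)$, and take their norms with respect to the uniform measure on one period. The spectral representation of $\zeta$ gives $\|v\|_2\le\sqrt{2N}\|u\|_2$. We also have $\gamma_r\|u\|_r\le1$ and
\[
\|v\|_p\le n^{(1/2-1/p)_+}\|v\|_2,\qquad \|u\|_2\le n^{(1/r-1/2)_+}\|u\|_r .
\]
One of these two exponents is zero and the other is $1/2-\alpha$. Using the zero estimate, we obtain
\[
\delta_p(\zeta)\le\gamma_p\|v\|_p\le C\,n^{1/2-\alpha}N^{1/2}\le C\,(n/N)^{1/2-\alpha}V_{p,r}. \qedhere
\]
\end{proof}

\section{Conclusions}

For $1<p\le r<\infty$ and summable coefficients, the estimation game with arbitrary Borel estimates has a value. Up to factors depending only on $p$ and $r$, the value is $\nu_{p,r}$, and Gaussian PC sequences with random phase are least favorable. The eigenvalue formulas of [3] and [8] correspond to $p=r=2$. In scalar extrapolation, each of the inequalities $L_{p,r}\le CV_{p,r}$ and $V_{p,r}\le CM_{p,r}$ holds for all finite functionals if and only if $p\le2\le r$.

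We do not claim that the constants in \eqref{main} are optimal when $(p,r)\ne(2,2)$, or that the infimum and supremum in the game are attained. The proof uses the fact that the observations increase with time. It does not cover observation patterns without this property, such as a quarter plane for a random field.

\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\small
\item A. N. Kolmogorov, Stationary sequences in Hilbert space, Bull. Moscow State Univ. Math. 2, no. 6 (1941), 1--40.
\item N. Wiener, Extrapolation, Interpolation, and Smoothing of Stationary Time Series, MIT Press, 1949.
\item U. Grenander, A prediction problem in game theory, Ark. Mat. 3 (1957), 371--379.
\item Z. Nehari, On bounded bilinear forms, Ann. of Math. 65 (1957), 153--162.
\item S. A. Kassam, H. V. Poor, Robust techniques for signal processing: a survey, Proc. IEEE 73 (1985), 433--481.
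\item M. Moklyachuk, Minimax-robust estimation problems for stationary stochastic sequences, Stat. Optim. Inf. Comput. 3 (2015), 348--419.
\item E. G. Gladyshev, Periodically correlated random sequences, Soviet Math. Dokl. 2 (1961), 385--388.
\item I. Dubovets'ka, M. Moklyachuk, Minimax estimation problem for periodically correlated stochastic processes, J. Math. Syst. Sci. 3, no. 1 (2013), 26--30.
\item S. Cambanis, C. D. Hardin, A. Weron, Innovations and Wold decompositions of stable sequences, Probab. Theory Related Fields 79 (1988), 1--27.
\item A. G. Miamee, M. Pourahmadi, Wold decomposition, prediction and parameterization of stationary processes with infinite variance, Probab. Theory Related Fields 79 (1988), 145--164.
\item M. Kanter, Lower bounds for nonlinear prediction error in moving average processes, Ann. Probab. 7 (1979), 128--138.
\item G. Morvai, B. Weiss, Nonparametric sequential prediction for stationary processes, Ann. Probab. 39 (2011), 1137--1160.
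\item P. P. Khargonekar, K. R. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers, Systems Control Lett. 6 (1986), 303--308.
\item A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, IEEE Trans. Automat. Control 40 (1995), 694--696.
\item D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Ast\'erisque 157--158 (1988), 75--94.
\item M. Girardi, L. Weis, Operator-valued martingale transforms and R-boundedness, Illinois J. Math. 49 (2005), 487--516.
\item M. Beiglb\"ock, M. Nutz, Martingale inequalities and deterministic counterparts, Electron. J. Probab. 19 (2014); arXiv:1401.4698.
\item D. J. Foster, A. Rakhlin, K. Sridharan, ZigZag: a new approach to adaptive online learning, Conference on Learning Theory, 2017; arXiv:1704.04010.
\item O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990), 454--466.
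\item M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.
\item J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine, Lois stables et espaces $L^p$, Ann. Inst. H. Poincar\'e B 2 (1966), 231--259.
\item G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952, Chapter IX.
\item W. B. Johnson, G. Schechtman, Sums of independent random variables in rearrangement invariant function spaces, Ann. Probab. 17 (1989), 789--808.
\item W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959), 855--859.
\end{enumerate}

\end{document}
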